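# Simpler Algorithms for Planning on Primitive Task Networks of Bounded Generalized Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Brand, Ganian, Mc Inerney, and Wietheger proved that plan verification takes polynomial time on primitive task networks of constant generalized partial order width. They proved the same for plan existence, action executability, and state reachability when the number $k$ of reachable states is also constant. We give a short proof of this theorem that uses only breadth-first search and bipartite matching. It also lowers the term $(k+1)^k$ in the exponent of the running time to $k^2$. We recall how the theorem extends to compound networks with boundedly many compound tasks, bounded method size, and bounded depth. Finally, we shorten the proofs of fixed-parameter tractability on primitive networks, where the parameter is the vertex cover number for verification and that number plus $k$ for the other problems.

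## 1 Introduction

In *Hierarchical Task Network* (HTN) planning, compound tasks are refined until only a partially ordered set of primitive tasks remains. These must then be arranged into an executable sequence. The second step alone is NP-hard [Erol et al., 1996], so it is natural to ask which partial orders make it easy.

Brand et al. [2025] gave an answer in terms of the *generalized partial order width*, the size of a largest antichain of non-isolated tasks. Their central tractability result (their Theorems 5 and 6) concerns primitive networks in which this width is constant. There, PLAN VERIFICATION is solvable in polynomial time. If the state space has constant size as well, then so are PLAN EXISTENCE, ACTION EXECUTABILITY, and STATE REACHABILITY.

Their proof partitions the non-isolated tasks into chains and develops two dynamic programs, each with its own inductive correctness proof. Much of the effort goes into the isolated tasks. The first program works out at every step how many of them are still available. The second groups the actions into up to $(k+1)^k$ equivalence classes, where $k$ is the number of states, and maintains a counter for each class.

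In this article, we take the isolated tasks out before the search and put them back afterwards.

**Our Contributions.** Our main contribution is a simpler proof of the above result at full strength (Theorem 1). It is contained in Section 3 and rests on two observations.

- For verification, once the plan is known to be executable and to contain the right multiset of actions, the isolated tasks can be deleted. It remains to find the other tasks as a *subsequence* of the plan.
- For the other problems, a task is executed at most once, so only one of its state transitions matters. The isolated tasks can therefore be replaced by $k^2$ chains of *placeholders*, one for each pair of states. A matching decides at the end which task takes which place.

In both cases, what remains has bounded width in the ordinary sense and is handled by the same breadth-first search. We need no chain partition, no equivalence classes of actions, and no table invariants. The only nontrivial algorithm we import is bipartite matching, which is also the standard tool for computing the chain partition in the original proof.

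Section 4 lifts the result to compound networks under the same restrictions as in the original. That argument is due to Brand et al. and is included for completeness. Section 5 gives shorter proofs of their results for the vertex cover number, where placeholders remove the need to enumerate paths and cycles. We do not revisit their lower bounds. Table 1 compares the running times.

| Structural measure | Brand et al. | This article |
|---|---|---|
| generalized width $w$ | $n^{w+(k+1)^k}$ | $(n+1)^{w+k^2}$ |
| vertex cover number $c$ | $2^{k^{O(k^2)}c^{O(k)}}$ | $d^{O(d)}$, where $d=(c+1)k^2$ |

*Table 1: Time for existence, executability, and reachability on primitive networks with $n$ tasks and $k$ states, up to factors polynomial in $k$ and the input size.*

**Related Work.** Besides Brand et al. [2025], the closest work is that of Amarilli et al. [2019] on partially ordered databases. They consider the union of a bounded-width labeled order with an almost unordered one. For such unions, they show how to recognize the words of linear extensions, and how to compute their possible products in a fixed finite monoid, in polynomial time. These results correspond to verification and existence, and they too use dynamic programming along a chain partition. See also Amarilli and Paperman [2018].

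Our tools are classical. Searching through the down-sets of a precedence order goes back to Held et al. [1963] and Schrage and Baker [1978]. The subsequence automaton appears in Baeza-Yates [1991]. Summarizing part of a plan by its first and last state is a familiar device, recently used for HTNs by Balasubramanian [2026]. In Section 5, the greedy rule is essentially that of Brand et al., which we analyze as in the scheduling of interval orders [Papadimitriou and Yannakakis, 1979]. We describe walks by their arc counts, as do Seidl et al. [2004]. What we add are the reductions that make these tools sufficient.

## 2 Preliminaries

**Task Networks.** We use the model of Brand et al. [2025]. A *state* is a subset of a finite set of propositions. An *action* $a$ is treated as the partial map
$$a(s)=(s\setminus \mathrm{del}(a))\cup \mathrm{add}(a),$$
which is defined when $\mathrm{prec}(a)\subseteq s$. An instance $\mathcal I$ specifies an initial state $s_0$. We write $k$ for the number of states reachable from $s_0$ by arbitrary action sequences, and we only consider these states. They can be listed by graph search in time $(k|\mathcal I|)^{O(1)}$.

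A *task network* $tn=(T,\prec^+,\alpha)$ has a set $T$ of $n$ tasks, a strict partial order $\prec^+$ on $T$, and a label $\alpha(t)$ for each task. A label is either an action or a compound name. The network is *primitive* if all its labels are actions. An *$a$-task* is a task labeled $a$. A set of tasks *covers* a multiset $S$ of actions if it contains at least $S(a)$ $a$-tasks for every $a$, where $S(a)$ is the multiplicity of $a$.

The *width* of a network is the maximum size of an antichain. A task comparable to no other task is *isolated*. The *generalized (partial order) width* is the width of the subnetwork of non-isolated tasks. A *down-set* is a set of tasks that contains all predecessors of its members.

**The Problems.** A *linearization* lists all tasks in an order compatible with $\prec^+$. A *run* of a primitive network is a sequence of distinct tasks, each preceded by all of its predecessors, whose actions can be applied one after another starting in $s_0$. In the terminology of Brand et al., runs are the executable linearizations of not necessarily full solutions. The *outcome* of a run is the pair $(X,s)$ consisting of its set of tasks and its last state.

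Given a primitive network and $s_0$, the four problems are as follows.

> **PLAN VERIFICATION.** Given an action sequence $p$, does some run use all of $T$ and spell $p$?
>
> **PLAN EXISTENCE.** Does some run use all of $T$?
>
> **ACTION EXECUTABILITY.** Given a multiset $S$ of actions, does some run cover $S$?
>
> **STATE REACHABILITY.** Given a set $s_g$ of propositions, does some run end in a state $s\supseteq s_g$?

Call a run *successful* if it covers $S$ and ends in a superset of $s_g$. Each of the last three problems asks for a successful run. We take $S$ or $s_g$ to be empty when it is not part of the input, except that for PLAN EXISTENCE we let $S$ be the multiset of all labels of $T$.

## 3 Primitive Task Networks

This section proves the main theorem, in the following quantitative form.

**Theorem 1** (cf. Brand et al., Theorems 5 and 6). *On primitive task networks of generalized width $w$,*

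*(a) PLAN VERIFICATION can be solved in time $(n+1)^{w}\cdot|\mathcal I|^{O(1)}$;*

*(b) PLAN EXISTENCE, ACTION EXECUTABILITY, and STATE REACHABILITY can be solved in time $(n+1)^{w+k^2}\cdot(k|\mathcal I|)^{O(1)}$.*

Thus (a) is polynomial for constant $w$, and (b) for constant $w$ and $k$. Neither part restricts the number of actions.

**Ordinary Width.** We begin with the standard search through down-sets.

**Lemma 2.** *Consider a primitive network with $n$ tasks and $N$ down-sets, whose actions are given as arbitrary partial maps on a finite state set $Q$. All outcomes of its runs can be listed in time $N\cdot(|Q|+n)^{O(1)}$. If the network has width at most $w$, then $N\le (n+1)^w$.*

*Proof.* Form a digraph on the pairs $(X,s)$, where $X$ is a down-set and $s\in Q$. Draw an arc
$$(X,s)\longrightarrow (X\cup\{t\},\,a(s))$$
whenever $t\notin X$ is an $a$-task, all predecessors of $t$ lie in $X$, and $a(s)$ is defined. By definition, runs are the paths starting at $(\emptyset,s_0)$. A breadth-first search that generates arcs as needed therefore lists the outcomes.

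A down-set is determined by its maximal elements. These form an antichain, so there are at most $w$ of them, and $N\le(n+1)^w$. ∎

For the rest of this section, let $U$ be the set of isolated tasks and let $V=T\setminus U$. The subnetwork on $V$ has width $w$.

**Verification via Subsequences.** For part (a), we discard $U$.

*Proof of Theorem 1(a).* Reject unless $p$ is executable in $s_0$ and has the same multiset of actions as $T$. The answer is then yes if and only if some linearization of $V$ spells a subsequence of $p$. Necessity follows by deleting $U$ from a witness. For sufficiency, the positions of $p$ outside the subsequence carry exactly the multiset of actions of $U$, and isolated tasks may be placed anywhere.

To test this condition, take $Q=\{0,\dots,n\}$ with initial state $0$. Let each action $a$ map $i$ to the least $j>i$ with $p_j=a$, if there is one. This matches every letter as early as possible, so a word can be applied from $0$ exactly when it is a subsequence of $p$. Apply Lemma 2 to the subnetwork on $V$, and accept if some outcome has the form $(V,j)$. ∎

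**The Other Problems via Placeholders.** For part (b), we replace $U$ by chains.

*Proof of Theorem 1(b).* For each ordered pair $(s,s')$ of states, including $s=s'$, create a chain of $|U|$ *placeholders*. Their action maps $s$ to $s'$ and is undefined elsewhere. A task of $U$ *fits* these placeholders if its action also maps $s$ to $s'$. Let $tn^\circ$ be the disjoint union of the subnetwork on $V$ and these $k^2$ chains. It has at most $(n+1)^{w+k^2}$ down-sets, and we list its outcomes by Lemma 2.

The runs of $tn$ are exactly the sequences obtained from runs of $tn^\circ$ by filling the placeholders with distinct fitting tasks. Indeed, filling preserves the states visited, and tasks of $U$ have no ordering constraints. Conversely, in a run of $tn$, we can replace each task of $U$ by the first unused placeholder for the transition it makes.

It remains to test, for each outcome $(X,s)$ of $tn^\circ$ with $s\supseteq s_g$, whether the set $P$ of placeholders in $X$ can be filled so that $S$ is covered. For every action $a$, select as many $a$-tasks of $U$ as $X\cap V$ lacks to cover $S$, and discard the outcome if there are too few. Let $R$ be the set of selected tasks. Tasks with the same action fit the same placeholders. Hence some filling covers $S$ if and only if some filling uses all of $R$.

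This is a matching problem. Discard the outcome if $|P|>|U|$. Otherwise, join each placeholder in $P$ to the tasks that fit it, and add $|U|-|P|$ dummy vertices joined to all of $U\setminus R$. A filling that uses all of $R$ exists exactly when this bipartite graph has a perfect matching, which can be tested in polynomial time [Hopcroft and Karp, 1973]. Accept if the test succeeds for some outcome. ∎

## 4 Hierarchical Task Networks

In a general instance, each compound name has a list of *methods*, which are task networks. Decomposing a compound task substitutes one of its methods for it, and the new tasks inherit its order relations. A problem is *decomposable* if a network is a yes-instance exactly when one of its primitive decompositions is. Our four problems extend to compound networks in this way.

We use the measures of Brand et al.:

- $C_\#$, the number of compound tasks in the initial network;
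- $C_s$, the largest number of tasks in a method;
- $C_d$, the largest nesting depth of decompositions;
- $C_c$, the largest number of methods for one name.

A measure $\kappa$ with values in $\mathbb N$ is *stable* if, for some computable $f$, replacing a compound task of $tn$ by a primitive network with $j$ tasks always gives a network of measure at most $f(\kappa(tn),j)$. We may assume that $f$ is nondecreasing in both arguments.

The following proof is the enumeration argument of Brand et al., with coarser counting.

**Theorem 3** (Brand et al., Theorems 8 and 12). *Consider a decomposable problem and a stable measure $\kappa$.*

*(a) Suppose the problem is polynomial-time solvable on primitive networks for every fixed bound on $\kappa$. Then it is polynomial-time solvable whenever $\kappa$, $C_\#$, $C_s$, and $C_d$ are bounded by constants.*

*(b) Suppose it is fixed-parameter tractable in $\kappa$ on primitive networks. Then, on networks with finite $C_d$, it is fixed-parameter tractable in $\kappa+C_\#+C_s+C_d+C_c$.*

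*Proof.* The decomposition tree of an initial compound task has at most $b=(C_s+1)^{C_d}$ nodes. Branching over the method at each node lists all primitive decompositions in at most $(C_c+1)^{bC_\#}$ branches. Each decomposition arises from $C_\#$ substitutions of primitive networks with at most $b$ tasks. It therefore has at most $n+bC_\#$ tasks, and its measure is bounded by applying $x\mapsto f(x,b)$ to $\kappa(tn)$ a total of $C_\#$ times. Running the primitive algorithm on each decomposition gives (b). Since $C_c\le|\mathcal I|$, it also gives (a). ∎

**Corollary 4.** *If the generalized width, $C_\#$, $C_s$, and $C_d$ are bounded by constants, then PLAN VERIFICATION is polynomial-time solvable. If $k$ is also bounded by a constant, then so are the other three problems.*

*Proof.* Substituting $j$ tasks for one task changes neither $k$ nor the order among the other tasks, and those that were isolated stay isolated. The generalized width $w$ thus grows by at most $j$. Hence $w$ and $w+k$ are stable, and Theorems 1 and 3 apply. ∎

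## 5 A Parameterized Analysis via Vertex Cover

The *cover graph* of a network has an arc from $t$ to $t'$ if $t\prec^+t'$ and no task lies strictly between them. In this section, $V$ is a minimum vertex cover of this graph, $c=|V|$, and $U=T\setminus V$. Branching on the two ends of an uncovered arc finds $V$ in time $2^c|\mathcal I|^{O(1)}$. Like Brand et al., we start by guessing the order in which the tasks of $V$ are executed.

**Verification via Nested Successor Sets.** Once this order is fixed, a single exchange argument suffices.

**Theorem 5** (cf. Brand et al., Theorem 10). *On primitive networks with vertex cover number $c$, PLAN VERIFICATION can be solved in time $c!\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Reject unless $p$ is executable and has length $n$. For every ordering $v_1,\dots,v_c$ of $V$, add the arcs $v_i\to v_{i+1}$ to the cover graph, and discard the ordering if a cycle arises. Let $\Gamma(t)$ be the set of tasks reachable from $t$ by a nonempty path. For $u\in U$, the set $\Gamma(u)$ is either empty or equal to $\{v_j\}\cup\Gamma(v_j)$, where $v_j$ is the earliest out-neighbor of $u$. Hence every $\Gamma(t)$ occurs in the chain
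$$\{v_1\}\cup\Gamma(v_1)\supseteq\Gamma(v_1)\supseteq\{v_2\}\cup\Gamma(v_2)\supseteq\dots\supseteq\Gamma(v_c)\supseteq\emptyset .$$

Fill the positions $i=1,\dots,n$ greedily. Among the unused $p_i$-tasks whose predecessors in the augmented graph are all used, choose a task $t$ with $|\Gamma(t)|$ maximum. Accept if all positions get filled for some ordering.

Suppose that a linearization of the augmented order spells $p$ and agrees with the greedy choices before position $i$. Its $i$-th task $t'$ is a candidate, so the algorithm chooses some $t$, and $\Gamma(t')\subseteq\Gamma(t)$. If $t\neq t'$, swap them. The predecessors of $t$ lie before position $i$, and the successors of $t'$ lie after the old position of $t$. We thus obtain a linearization that spells $p$ and also agrees with the greedy choice at $i$. By induction, the algorithm succeeds. ∎

**The Other Problems via Placeholder Counts.** We use placeholders again, but now determine their numbers by an integer linear program (ILP). We rely on Euler's theorem, on the integral max-flow min-cut theorem, and on the fact that feasibility of an ILP with $r$ variables and encoding length $L$ can be decided in time $r^{O(r)}L^{O(1)}$ [Lenstra, 1983; Kannan, 1987]. The original proof also uses this last result.

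**Theorem 6** (cf. Brand et al., Theorem 11). *On primitive networks with vertex cover number $c$ and $k$ states, PLAN EXISTENCE, ACTION EXECUTABILITY, and STATE REACHABILITY can be solved in time $d^{O(d)}\cdot|\mathcal I|^{O(1)}$, where $d=(c+1)k^2$.*

*Proof.* Branch over the sequence $v_1,\dots,v_m$ of distinct tasks of $V$ executed by a successful run, and put $V_i=\{v_1,\dots,v_i\}$. Let $\sigma_a$ be the number of $a$-tasks in $U\cup V_m$ minus $S(a)$. Discard the branch if some $\sigma_a$ is negative or some $v_i$ has an in-neighbor in $V\setminus V_{i-1}$.

*Phase $i$* is the part of the run in which exactly $i$ tasks of $V$ have been executed. A task $u\in U$ is *allowed* in phase $i$ if $V_i$ contains all of its in-neighbors and none of its out-neighbors. It is *optional* if it has no out-neighbor in $V_m$.

Consider a sequence of distinct tasks whose restriction to $V$ is $v_1,\dots,v_m$. Every arc has an end in $V$. Hence the sequence covers $S$ and has each task preceded by all of its predecessors if and only if

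1. every task of $U$ that it uses is allowed in its phase, and
2. every task of $U$ that it omits is optional, and for each $a$ it omits at most $\sigma_a$ $a$-tasks of $U$.

Define a digraph $H$ on the pairs $(i,s)$, where $0\le i\le m$ and $s$ is a state. It has an arc $(i-1,s)\to(i,s')$, representing $v_i$, whenever the action of $v_i$ maps $s$ to $s'$. It also has the set $E$ of all *placeholder arcs* $(i,s)\to(i,s')$, including loops. A task of $U$ *fits* such an arc if it is allowed in phase $i$ and its action maps $s$ to $s'$.

The successful runs of this branch are obtained by taking a walk from $(0,s_0)$ to some $(m,s)$ with $s\supseteq s_g$, and filling its placeholder steps with distinct fitting tasks subject to condition 2. We express both requirements in terms of the number $x_e$ of traversals of each arc $e$.

*The walk.* Branch over its last vertex $z=(m,s)$ with $s\supseteq s_g$, and over its set $B$ of arcs. Keep the branch only if $B$, together with the vertex $(0,s_0)$, forms a weakly connected graph. Require $x_e\ge1$ for $e\in B$ and $x_e=0$ otherwise. At every vertex $y$, require
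$$\sum_{e\text{ leaving }y}x_e-\sum_{e\text{ entering }y}x_e=\mathbf 1_{y=(0,s_0)}-\mathbf 1_{y=z}.$$
By Euler's theorem, the integer solutions are exactly the traversal counts of walks from $(0,s_0)$ to $z$ with arc set $B$.

*The filling.* Add a symbol $\bot$ for omitted tasks and put $E'=E\cup\{\bot\}$. Require $x_\bot\ge0$ and $\sum_{e\in E'}x_e=|U|$. Build a flow network with

- an arc of capacity $1$ from the source to each $u\in U$;
- an arc of capacity $1$ from $u$ to each $e\in E$ that it fits, and to a node $\alpha(u)$ if $u$ is optional;
- an arc of capacity $\sigma_a$ from each action node $a$ to $\bot$;
- an arc of capacity $x_e$ from each $e\in E'$ to the sink.

An integral flow of value $|U|$ saturates all arcs at the source and at the sink. Such a flow therefore exists exactly when a filling satisfying condition 2 does. Equivalently, every cut must have capacity at least $|U|$.

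A cut whose source side meets $E'$ in $Y$ has capacity $\sum_{e\in Y}x_e$ plus a term independent of $x$. The least value $\mu_Y$ of this term is found by one minimum-cut computation: delete the arcs into the sink, merge $Y$ with the source, and merge $E'\setminus Y$ with the sink. A suitable filling thus exists if and only if
$$\sum_{e\in Y}x_e\ \ge\ |U|-\mu_Y\qquad\text{for all }Y\subseteq E'.$$

Accept if the resulting ILP is feasible in some branch. Since $H$ has at most $2d$ arcs, there are at most $(c+1)^c\cdot k\cdot 2^{2d}$ branches. Each gives an ILP with $O(d)$ variables and $2^{O(d)}$ constraints, and the time bound follows. ∎

If methods are required to be nonempty, then a substitution creates no new cover arcs between old tasks. Adding the new tasks to the vertex cover shows that $c$ is stable. Under this convention, Theorem 3(b) extends Theorems 5 and 6 to compound networks of finite depth, with $C_\#$, $C_s$, $C_d$, and $C_c$ as additional parameters.

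## 6 Concluding Remarks

On primitive networks, tractability for bounded generalized width follows from the classical case of bounded width. For verification, the isolated tasks can be deleted. For the other problems, they can be exchanged for $k^2$ chains and restored by a matching. We leave open whether the term $k^2$ in the exponent of Theorem 1(b) can be reduced to $O(k)$.

## References

[Amarilli et al., 2019] A. Amarilli, M. L. Ba, D. Deutch, and P. Senellart. Computing possible and certain answers over order-incomplete data. *Theor. Comput. Sci.*, 797, 2019. arXiv:1801.06396.

[Amarilli and Paperman, 2018] A. Amarilli and C. Paperman. Topological sorting with regular constraints. In *ICALP*, 2018. arXiv:1707.04310.

[Baeza-Yates, 1991] R. A. Baeza-Yates. Searching subsequences. *Theor. Comput. Sci.*, 78(2), 1991.

[Balasubramanian, 2026] A. R. Balasubramanian. Context bounded plans for hierarchical task networks. arXiv:2612.19684, 2026.

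[Brand et al., 2025] C. Brand, R. Ganian, F. Mc Inerney, and S. Wietheger. A structural complexity analysis of hierarchical task network planning. In *IJCAI*, pages 4391–4400, 2025. Full version: arXiv:2401.14174.

[Erol et al., 1996] K. Erol, J. Hendler, and D. Nau. Complexity results for HTN planning. *Ann. Math. Artif. Intell.*, 18, 1996.

[Held et al., 1963] M. Held, R. M. Karp, and R. Shareshian. Assembly-line balancing—dynamic programming with precedence constraints. *Oper. Res.*, 11(3), 1963.

[Hopcroft and Karp, 1973] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 2(4), 1973.

[Kannan, 1987] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12(3), 1987.

[Lenstra, 1983] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4), 1983.

[Papadimitriou and Yannakakis, 1979] C. H. Papadimitriou and M. Yannakakis. Scheduling interval-ordered tasks. *SIAM J. Comput.*, 8(3), 1979.

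[Schrage and Baker, 1978] L. Schrage and K. R. Baker. Dynamic programming solution of sequencing problems with precedence constraints. *Oper. Res.*, 26(3), 1978.

[Seidl et al., 2004] H. Seidl, T. Schwentick, A. Muscholl, and P. Habermehl. Counting in trees for free. In *ICALP*, 2004.
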